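# Annealed Landscape Complexity of the Perceptron: A Sharp Lower Bound over All Well-Conditioned Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far correlations in the data can reduce the mean number of critical points of the empirical loss of a spherical perceptron. The $m$ data are $d$-dimensional Gaussian vectors, and the spectrum of their covariance lies in a fixed positive interval. The activation has a bounded second derivative and obeys non-degeneracy conditions, which hold for example for $\log\cosh$ and $\cos$. For $d\ll m\ll d^2/\log d$, we prove that the infimum over all such covariances of the logarithm of the mean count is $(\Gamma+o(1))\,d^2/m$. The constant $\Gamma>0$ and an asymptotically optimal spectrum are explicit, and both are determined by the deficit of the derivative of the activation in the Gaussian Poincaré inequality. The proof rests on a one-dimensional formula for the logarithm of the mean count. This formula holds uniformly in the covariance when $m/d$ is large, with a small relative error and an additive error $O(\log m)$. No hypothesis on random determinants is needed.

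## I. Introduction

The difficulty of training a non-convex model is often measured by the number of critical points of its loss. Real data are correlated, so one would like to know how this number depends on their covariance. The simplest test case is the perceptron

$$L(w)=\frac1m\sum_{\mu=1}^m\sigma(w^\intercal\xi_\mu),\qquad w\in\mathbb S^{d-1},$$

with independent data $\xi_\mu\sim N(0,\Sigma)$. Let $\mathcal N(B)$ be the number of critical points with $L(w)\in B$. Put $\mathcal N=\mathcal N(\mathbb R)$ and $\beta=m/d$.

Tsironis and Moustakas [1] derived a variational formula for the annealed complexity

$$\Psi(B)=\lim_{d\to\infty}\frac1d\log\mathbb E\,\mathcal N(B)$$

at fixed $\beta$, under a hypothesis on the concentration of determinants. They evaluated it for a quadratic activation, where the complexity vanishes in the bulk. They left its evaluation in other cases for future work.

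There is a clear reason why structure should help. For white data the population loss is constant on the sphere, so the whole landscape consists of noise. For structured data the population loss is a function of $w^\intercal\Sigma w$. If this function is strictly monotone and the spectrum is simple, it has only $2d$ critical points. One might therefore expect a well-chosen $\Sigma$ to remove the complexity once $\beta$ is large.

We show that this does not happen for the activations and covariances specified in Section III, and we find the exact limit of the gain. Structure can lower $\log\mathbb E\mathcal N$ from order $d$ to order $d^2/m$, and no further. A polynomial mean count requires $m\gtrsim d^2/\log d$. All our lower bounds concern the mean count, which is the quantity studied in [1].

## II. Related Works

Kac–Rice computations for high-dimensional Gaussian landscapes go back to Fyodorov [2]; see [3, 4] for spherical spin glasses. Maillard, Ben Arous and Biroli [5] extended them to generalized linear models with white data, and [1] added correlations. Asgari, Montanari and Saeed [6] and Montanari and Saeed [7] bound the number of local minima and give conditions for trivialization at large $\beta$. Maillard, Bonnaire and Biroli [8] reduce the white-data formulas to scalar problems, at a physics level of rigor. The complexity formulas of [1, 5–8] concern $m\asymp d$ and errors $o(d)$. That precision does not resolve the scale $d^2/m$ when $m\gg d$.

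Mei, Bai and Montanari [9] match empirical and population critical points by uniform convergence. Their sample size is at least of order $d$ divided by the square of the smallest modulus of a Hessian eigenvalue. That modulus is $O(1/d)$ here, so this route needs at least $d^3$ samples.

The closest mathematical work is that of Ben Arous, Bourgade and McKenna [10, 11]. They treat a Gaussian field in a fixed anisotropic well, and they analyze its complexity by varying the variance of a free convolution. We borrow this idea in Section VI. We know of no earlier result that minimizes the complexity over the covariance.

The parametrization of free convolution that we use is due to Biane [12]. The treatment of a random rank-one update as a differential operator follows Marcus, Spielman and Srivastava [13]. Comparison principles for the associated Dyson equation appear in [14]. The scale $d^2/m$ is analogous to the number of mixed levels in the Rosenzweig–Porter model [15].

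## III. Main Results

Fix $0<\rho_-<\rho_+$. Throughout, $\Sigma$ has its spectrum in $[\rho_-,\rho_+]$. Let $Z\sim N(0,1)$. For $\rho\in[\rho_-,\rho_+]$, evaluate $\sigma$ and its derivatives at $\sqrt\rho Z$, and set

$$\ell(\rho)=\mathbb E\sigma,\qquad \Delta(\rho)=\frac{\mathbb E\sigma''^2-\rho^{-1}\mathbb E\sigma'^2}{(\mathbb E\sigma'')^2}.$$

All results use the following two assumptions.

**(A1)** $\sigma\in C^2(\mathbb R)$, $\sigma''$ is bounded, and $\mathbb E|\sigma'(\sqrt{\rho_+}Z)|^{-\alpha}<\infty$ for some $\alpha>0$.

**(A2)** $\mathbb E\sigma''\ne0$ and $\Delta(\rho)>0$ for all $\rho\in[\rho_-,\rho_+]$.

Since $\ell'=\frac12\mathbb E\sigma''$, the function $\ell$ is strictly monotone. If $\sigma$ is even, the numerator of $\Delta$ is the deficit of $\sigma'$ in the Gaussian Poincaré inequality. It is then positive unless $\sigma$ is a polynomial of degree at most two. Both assumptions hold on every interval for $\log\cosh t$, $\sqrt{1+t^2}$, $e^{-t^2/2}$ and $\cos t$. For the cosine, $\Delta(\rho)=\cosh\rho-\rho^{-1}\sinh\rho$.

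### The Landscape Formula for an Arbitrary Covariance

Let $a_1,\dots,a_d\in I=[1/\rho_+,1/\rho_-]$ be the eigenvalues of $A=\Sigma^{-1}$. For $x=1/\rho\in I$ define

$$s(x)=\frac{x^3\,\mathbb E\sigma'^2}{m(\mathbb E\sigma'')^2},\qquad \tau(x)=\frac{x^2\,\mathbb E\sigma''^2}{m(\mathbb E\sigma'')^2},\qquad\text{so that}\quad \tau-s=\frac{x^2\Delta}{m}.$$

These are the variances of the noise in the gradient and in the Hessian. The functions $ms$ and $m\tau$ are smooth and positive on $I$. Introduce the free energy

$$F(x,t)=\max_{\eta\ge0}\Big\{\frac12\sum_{i=1}^d\log\big((x-a_i)^2+\eta^2\big)-\frac{\eta^2}{2t}\Big\},$$

and put

$$\Phi(x)=F(x,\tau(x))-F(x,s(x)),\qquad \Phi_*=\max_I\Phi .$$

Finally, let $K$ be the largest $j$ such that some $j$ of the $a_i$ lie in a closed interval of length $\sqrt{j/m}$.

**Theorem 1.** *There are $\beta_0$ and $C$, depending only on $\sigma$ and $\rho_\pm$, such that for all $d\ge2$, all $m\ge\beta_0d$ and all $\Sigma$,*

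$$\big|\log\mathbb E\mathcal N-\Phi_*\big|\le C\beta^{-1/3}\Phi_*+C\log m .$$

*Moreover, $K/C\le\Phi_*\le CK$ and $K\ge d^2/(Cm)$.*

For $\Sigma$ a multiple of the identity, $\Phi_*=\frac d2\log(\tau/s)$. For equally spaced eigenvalues, $K=O(1+d^2/m)$. Hence, when $m/d\to\infty$ and $m$ is polynomial in $d$, some covariance gives a polynomial mean count if and only if $m\gtrsim d^2/\log d$.

### The Landscape Formula for a Spectrum with a Density

**Theorem 2.** *Let $m/d\to\infty$ and $m=o(d^2/\log d)$. Let $p$ be a continuous probability density on $[\rho_-,\rho_+]$, and suppose that*

$$\sup_\rho\Big|\#\{\text{eigenvalues of }\Sigma\text{ that are}\le\rho\}-d\int_{\rho_-}^\rho p\,\Big|=o(d^2/m).$$

*Let $B$ be an open interval that contains $\ell(\rho)$ for some $\rho$ with $p(\rho)>0$. Then*

$$\frac m{d^2}\log\mathbb E\mathcal N(B)\longrightarrow \frac{\pi^2}{2}\sup_{\rho:\ \ell(\rho)\in B}\rho^2p(\rho)^2\Delta(\rho).\tag{1}$$

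*In the proportional regime, with limiting spectral density $p$, the quantity $\beta\Psi(B)$ tends to the right side of (1) as $\beta\to\infty$. This holds whether $\Psi$ is defined by an upper or by a lower limit.*

### The Least Complexity

Set

$$J=\int_{\rho_-}^{\rho_+}\frac{d\rho}{\rho\sqrt{\Delta(\rho)}},\qquad \Gamma=\frac{\pi^2}{2J^2},\qquad p_*(\rho)=\frac1{J\rho\sqrt{\Delta(\rho)}} .$$

**Theorem 3.** *Let $m/d\to\infty$ and $m=o(d^2/\log d)$. Then*

$$\inf_\Sigma\ \log\mathbb E\mathcal N=(\Gamma+o(1))\,\frac{d^2}{m}.$$

*The infimum is over all covariances with spectrum in $[\rho_-,\rho_+]$. It is attained asymptotically when the eigenvalues are the $i/d$-quantiles of $p_*$.*

The lower bound assumes no regularity of the spectrum. It covers spectra with gaps, clusters or repeated eigenvalues on any scale.

## IV. The Kac–Rice Formula for an Arbitrary Covariance

Constants $c,C$ depend only on $\sigma$, on $\rho_\pm$, and on the constants in the hypotheses at hand. We write $t\asymp1/m$ when $mt$ lies in a fixed compact subset of $(0,\infty)$. The ratio $\beta$ is always taken sufficiently large. Put $n=d-1$ and

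$$\varphi=\sqrt{K/m},\qquad\delta=\varphi\log(1/\varphi),\qquad\mathcal E=m\delta^3+\log m .$$

By the maximality of $K$, a closed interval of length $\varphi$ contains at most $K$ of the $a_i$. Covering $I$ by such intervals, and using $1\le K\le d$, we get

$$d\le Cm\varphi,\qquad \varphi\le\beta^{-1/2},\qquad \sqrt m\,\delta\ge\tfrac12\log m .\tag{2}$$

We begin with the conditioning of [1, 5]. Fix $w$ and put $\rho=w^\intercal\Sigma w$. Write $w^\intercal\xi_\mu=\sqrt\rho\,y_\mu$, so that $y\sim N(0,I_m)$. Let $\sigma_\mu,\sigma'_\mu,\sigma''_\mu$ denote the values at $\sqrt\rho\,y_\mu$, and set

$$\hat\ell=\frac1m\sum_\mu\sigma_\mu,\qquad\hat\kappa=\frac1m\sum_\mu\sqrt\rho\,y_\mu\sigma_\mu',\qquad\hat f=\frac1m\sum_\mu\sigma_\mu'^2 .$$

Let $P_w$ be the projection onto $w^\perp$, and let $A_w$ be the compression of $A$ to $w^\perp$. Given $y$, the vector $P_w\xi_\mu$ has covariance $A_w^{-1}$. The $n\times m$ matrix $X$ with columns $A_w^{1/2}P_w\xi_\mu$ therefore equals $\Xi+\sqrt\rho\,uy^\intercal$. Here $\Xi$ is standard Gaussian and $u=A_w^{1/2}P_w\Sigma w/\rho$. The spherical derivatives satisfy

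$$A_w^{1/2}\nabla L=\frac1mX\sigma',\qquad A_w^{1/2}\nabla^2L\,A_w^{1/2}=\tilde H:=\frac1mX\operatorname{diag}(\sigma''_\mu)X^\intercal-\hat\kappa A_w .$$

Conditioning on $\nabla L=0$ replaces $X$ by $(\Xi+\sqrt\rho\,uy^\intercal)\Pi$, where $\Pi$ projects orthogonally to the vector $\sigma'=(\sigma'_\mu)$. From now on $X$ denotes this matrix.

Change variables to $\theta=\Sigma^{1/2}w/\sqrt\rho\in\mathbb S^{d-1}$, and put

$$r=\theta^\intercal A\theta=1/\rho,\qquad V=|(A-r)\theta|^2 .$$

Then $|u|^2=\rho V$, $\det A_w=\rho\det A$ and $dw=\rho^{d/2}(\det A)^{1/2}d\theta$. The Kac–Rice formula becomes

$$\mathbb E\mathcal N(B)=\int d\theta\ \mathbb E_y\big[\mathbf 1_{\hat\ell\in B}\,\mathcal I\big],\qquad \mathcal I=\Big(\frac{m\rho}{2\pi\hat f}\Big)^{n/2}e^{-m\rho\hat\kappa^2V/(2\hat f)}\,\mathbb E_\Xi|\det\tilde H| .\tag{3}$$

To justify (3), note that $\nabla L(w)$ is a submersion in the data wherever $\sigma'\neq0$. On that set, $\{(w,\xi):\nabla L(w)=0\}$ is a $C^1$ manifold of dimension $md$. The area formula for its projection to the data, and the coarea formula for its projection to $w$, give (3). Almost surely no $w$ has $\sigma'=0$. Indeed, on bounded sets of data, (A1) and an $\varepsilon$-net bound the probability of this event by $O(\varepsilon^{\alpha m-d})$.

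When $\hat\kappa\ne0$, we can write

$$\mathcal I=W_{\hat s}(\theta)\,\mathbb E_\Xi|\det H|,\qquad W_t(\theta)=(2\pi t)^{-n/2}e^{-V/(2t)},\qquad H=X\operatorname{diag}(c_\mu)X^\intercal-A_w,\tag{4}$$

where $\hat s=\hat f/(m\rho\hat\kappa^2)$ and $c_\mu=\sigma_\mu''/(m\hat\kappa)$.

### A. The Free Energy

Let $U(\omega)=\sum_i\log|\omega-a_i|$ and $G(\omega)=\sum_i(\omega-a_i)^{-1}$. The expression defining $F$ is strictly concave in $\eta^2$. Its maximizer $\eta_t(x)$ is the least $\eta\ge0$ such that

$$t\sum_i|x+\mathrm i\eta-a_i|^{-2}\le1 .$$

It increases with $t$. Put $\omega_t(x)=x+\mathrm i\eta_t(x)$ and $h_t(x)=\operatorname{Re}G(\omega_t(x))$. Then

$$|\omega_t-a_i|\ge\sqrt t,\qquad \operatorname{Im}G(\omega_t)=-\frac{\eta_t}{t},\qquad\partial_xF=h_t,\qquad\partial_tF=\frac{\eta_t^2}{2t^2}.\tag{5}$$

Cauchy–Schwarz gives $|G(\omega_t(x))-G(\omega_t(x'))|\le|\omega_t(x)-\omega_t(x')|/t$. After squaring, the imaginary parts on the two sides cancel by (5). Thus $h_t$ is $1/t$-Lipschitz, and $\psi_t(x)=x+th_t(x)$ is nondecreasing and onto $\mathbb R$. Consequently

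$$D(x',t):=\min_x\Big\{F(x,t)+\frac{(x'-x)^2}{2t}\Big\}\tag{6}$$

is attained at any $x$ with $\psi_t(x)=x'$.

**Lemma 1.** *Let $t\asymp1/m$. For all real $x$,*

$$\eta_t(x)\le C\varphi,\qquad\sum_i|\omega_t(x)-a_i|^{-1}\le Cm\delta .$$

*Moreover, $\eta_t(x)=0$ if $\min_i|x-a_i|\ge C\varphi$, and $\max_I\eta_t\ge c\varphi$.*

*Proof.* Each shell $j\varphi\le|x-a_i|<(j+1)\varphi$ contains at most $2K$ eigenvalues. If all $|x+\mathrm i\eta-a_i|\ge l\ge\varphi$, summation over the shells gives

$$\sum_i|x+\mathrm i\eta-a_i|^{-2}\le Cm\varphi/l .$$

This proves the first and third claims.

For the second claim, the shell $j=0$ contributes at most $\sqrt{2K/t}$, by Cauchy–Schwarz. There are at most $C/\varphi$ other nonempty shells, and shell $j$ contributes at most $2K/(j\varphi)$.

For the last claim, take an interval in $I$ of length $\varphi$ that contains $K$ eigenvalues. For $\eta\le\varphi$, the average of $\sum_i|x+\mathrm i\eta-a_i|^{-2}$ over this interval is at least $\pi m\varphi/(4\eta)$. This exceeds $1/t$ when $\eta=c\varphi$. ∎

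For $t\asymp1/m$, it follows that the minimizer in (6) lies within $C\delta$ of $x'$. We also obtain the following bounds, with derivatives read as Lipschitz constants:

$$|\partial_xF|,\ |\partial_{x'}D|\le Cm\delta,\qquad0\le\partial_tF\le Cm^2\varphi^2,\qquad|\partial_tD|\le Cm^2\delta^2,\qquad0\le F-D\le Cm\delta^2.\tag{7}$$

Finally,

$$\Phi(x)=\int_{s(x)}^{\tau(x)}\frac{\eta_t(x)^2}{2t^2}\,dt,\tag{8}$$

so Lemma 1 gives $cK\le\Phi_*\le CK$.

### B. Integration over the Sphere

For $\omega\notin\{a_i\}$, let

$$q_\omega(\theta)=e^{U(\omega)}\,|\mathbb S^{d-1}|^{-1}\,|(A-\omega)\theta|^{-d}.$$

This is a probability density: it is the law of the direction of a Gaussian vector with covariance $|A-\omega|^{-2}$. Note that $|(A-\omega)\theta|^2=V+|r-\omega|^2$.

**Lemma 2.** *(a) For all $t>0$ and $\omega\notin\{a_i\}$,*

$$W_t(\theta)\le\sqrt{2dt}\ q_\omega(\theta)\exp\Big\{\frac{|r-\omega|^2}{2t}-U(\omega)\Big\}.$$

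*(b) There is a single probability density $\bar q$ such that, for all $t\asymp1/m$ and $|x|\le C$,*

$$W_t(\theta)\le m^C\,\bar q(\theta)\exp\Big\{\frac{(r-x)^2}{2t}-F(x,t)\Big\}.$$

*(c) Let $t\asymp1/m$ and $t\sum_i(x-a_i)^{-2}\in[1,\infty]$. Then there is a set $\Theta\subset\mathbb S^{d-1}$ with*

$$\int_\Theta W_t(\theta)\,e^{-(r-x)^2/(2t)}\,d\theta\ge m^{-C}e^{-F(x,t)} .$$

*On $\Theta$ we have $|r-x|\le C\delta$, and $W_{t'}=e^{O(\mathcal E)}W_t$ whenever $t'/t=1+O(\delta)$.*

*Proof.* (a) Apply $e^{-Q/(2t)}\le(dt/(eQ))^{d/2}$ to $Q=V+|r-\omega|^2$. Then use Stirling's bound $|\mathbb S^{d-1}|\le\sqrt{d/\pi}\,(2\pi e/d)^{d/2}$.

(b) Let $\bar q$ be the average of $q_\omega$ over a grid of mesh $1/m$ in a large bounded part of the open upper half-plane. Apply (a) at a grid point within $2/m$ of $\omega_t(x)$. By (5) and Lemma 1, replacing $\omega_t(x)$ by this point changes the exponent by $O(1)$.

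(c) Put $\omega=\omega_t(x)$ and $\gamma_i=t/|\omega-a_i|^2$. The hypothesis gives $\sum_i\gamma_i=1$. In an eigenbasis of $A$, let $v_i=\sqrt{\gamma_i}\,g_i$ with $g\sim N(0,I_d)$. The density of $v$ decreases along rays. On the unit sphere it equals

$$(2\pi t)^{-1/2}\,W_t(\theta)\,e^{F(x,t)-(r-x)^2/(2t)}.\tag{9}$$

The variable $|v|^2-1$ is centered and has bounded kurtosis, so $\mathbb P(|v|\le1)\in[c,1-c]$. Since $|v|$ is a 1-Lipschitz function of $g$, Gaussian isoperimetry gives

$$\mathbb P(1\le|v|\le1+1/d)\ge c/d .$$

The weights $\gamma_i|a_i-x|$ are at most $\sqrt t$, and their sum is at most $C\delta$. By Chernoff's bound and (2), with probability at least $1-2m^{-2}$,

$$\sum_i\gamma_i|a_i-x|\,g_i^2\le C\delta,\qquad\big||g|^2-d\big|\le C\big(\sqrt{d\log m}+\log m\big).$$

Let $\Theta$ be the set of directions $v/|v|$ for which these two bounds hold and $1\le|v|\le1+1/d$. This event has probability at least $c/d$. In polar coordinates, its probability is at most $e/d$ times the integral of (9) over $\Theta$. This proves the integral bound.

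On $\Theta$ we have $|r-x|\le C\delta$, and

$$\frac Vt=\frac{|g|^2}{|v|^2}-\frac{|r-\omega|^2}{t}=n+O\big(\sqrt{d\log m}+\log m+m\delta^2\big).$$

If $t/t'=1+\varepsilon$, then $\log(W_{t'}/W_t)=\frac\varepsilon2(n-V/t)+O(d\varepsilon^2)$. For $\varepsilon=O(\delta)$ this is $O(\mathcal E)$, because $d\delta^2\le Cm\delta^3$ by (2). ∎

### C. Moderate Deviations of Empirical Averages

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be independent centered vectors of bounded dimension, with $\mathbb Ee^{c|Y_\mu|}\le2$. Let $R$ be the norm of their average and $z$ its first coordinate. Assume that $t_0=\operatorname{Var}z\asymp1/m$. For each $C_1$ there are $c,C,M$ such that:*

*(a) $\mathbb P(R\ge l)\le Ce^{-cml^2}$ for $0\le l\le1$, and $\mathbb E[e^{C_1m\delta R};\,M\delta\le R\le1]\le1$;*

*(b) $\mathbb E[e^{z^2/(2t_0)};\,R\le C_1\delta]\le e^{C\mathcal E}$;*

*(c) $\mathbb P(|z-z_0|\le C/m,\ R\le C\delta)\ge e^{-z_0^2/(2t_0)-C\mathcal E}$ whenever $|z_0|\le C_1\delta$.*

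*Proof.* Part (a) follows from Bernstein's inequality and summation over the shells $j\delta\le R<(j+1)\delta$.

For $\lambda=O(m\delta)$, Taylor expansion gives $\log\mathbb Ee^{\lambda z}=\lambda^2t_0/2+O(m\delta^3)$. Chernoff's bound, summed over cells of width $1/m$ for $z$, proves (b).

For (c), tilt the law by $e^{\lambda z}$ so that $z$ has mean $z_0$. This requires $\lambda=z_0/t_0+O(m\delta^2)$. Under the tilted law, the Berry–Esseen theorem gives $|z-z_0|\le C/m$ with probability at least $m^{-1/2}$, for large $C$. The tilted mean of the average is $O(\delta)$. By Bernstein's inequality and (2), the event $R>C\delta$ has tilted probability at most $1/m$. On $|z-z_0|\le C/m$, the likelihood ratio is $e^{-z_0^2/(2t_0)+O(\mathcal E)}$. ∎

### D. The Mean of the Determinant

In this subsection $y$ is fixed. We assume that

$$|c_\mu|\le C/m,\qquad\hat\tau:=\sum_\mu c_\mu^2\asymp1/m,\qquad|y|^2\le2m .\tag{10}$$

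In particular, at least $cm$ of the $|c_\mu|$ exceed $c/m$. Put $\hat x=\sum_\mu c_\mu$ and $\hat D=D(\hat x,\hat\tau)$. Note that $\hat D\le F(\hat x,\hat\tau)\le Cd$.

We first consider the simpler matrix

$$H_0=\sum_\mu c_\mu g_\mu g_\mu^\intercal-A,$$

with independent $g_\mu\sim N(0,I_d)$. Let $\epsilon=m^{-9}$ and $\mathcal D=|\det(H_0+\mathrm i\epsilon)|$.

**Lemma 4.** $\mathbb E\mathcal D^2\le e^{2\hat D+C\mathcal E}$.

*Proof.* For a real symmetric matrix $S$, define a polynomial on $\mathbb R\times\mathbb R^5$ by

$$\mathcal P_S(x,Y)=\det\big((x+S)^2+|Y|^2\big).$$

Put $\eta=|Y|$ and $T=(x+\mathrm i\eta+S)^{-1}$. For $g\sim N(0,I_d)$ and real $\lambda$,

$$\mathbb E\mathcal P_{S+\lambda gg^\intercal}=\mathcal P_S\,\mathbb E|1+\lambda g^\intercal Tg|^2=\mathcal P_S\big(1+2\lambda\operatorname{Re}\operatorname{tr}T+\lambda^2|\operatorname{tr}T|^2+2\lambda^2\operatorname{tr}T\bar T\big).$$

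Direct differentiation gives

$$\partial_x\mathcal P_S=2\mathcal P_S\operatorname{Re}\operatorname{tr}T,\qquad(\partial_x^2+\partial_\eta^2)\mathcal P_S=4\mathcal P_S|\operatorname{tr}T|^2,\qquad\eta^{-1}\partial_\eta\mathcal P_S=2\mathcal P_S\operatorname{tr}T\bar T .$$

The radial Laplacian of $\mathbb R^5$ is $\partial_\eta^2+4\eta^{-1}\partial_\eta$. The update therefore acts as $1+\lambda\partial_x+\frac14\lambda^2\nabla^2$, where $\nabla^2$ is the Laplacian of $\mathbb R^6$. With $\mathcal P=\mathcal P_{-A}$, we obtain

$$\mathbb E\mathcal D^2=\prod_\mu\Big(1+c_\mu\partial_x+\frac{c_\mu^2}4\nabla^2\Big)\mathcal P\,\Big|_{(0,\epsilon e_1)}=(e^{\mathcal R}Q)(0,\epsilon e_1).\tag{11}$$

Here $Q=e^{\hat x\partial_x+\hat\tau(\nabla_Y^2-\partial_x^2)/4}\mathcal P$. The operator $\mathcal R$ collects the terms of order at least three in $\sum_\mu\log(1+c_\mu\partial_x+c_\mu^2\nabla^2/4)$. All these series terminate on polynomials.

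We claim that, for some $\Lambda=Cm\delta$,

$$|Q(\zeta)|\le m^Ce^{2\hat D+\Lambda|\zeta|}\qquad\text{for all }\zeta=(\zeta_0,\zeta')\in\mathbb C\times\mathbb C^5 .\tag{12}$$

Let $x_1$ attain the minimum in $\hat D$, and put $\omega_1=\omega_{\hat\tau}(x_1)$. For complex arguments,

$$\mathcal P(x,Y)=\prod_\pm\prod_i\big(x\pm\mathrm i\sqrt{Y^\intercal Y}-a_i\big).$$

Lemma 1 gives $U(\omega)\le U(\omega_1)+Cm\delta|\omega-\omega_1|$ for every complex $\omega$. Hence

$$|\mathcal P(\hat x+\zeta_0,\zeta')|\le e^{2\hat D+Cm\delta(\delta+|\zeta|)}.\tag{13}$$

For real $\chi=(\chi_0,\chi')$, the definition of $F$, applied at the heights $\chi_0\pm|\chi'|$, gives

$$|\mathcal P(x_1+\mathrm i\chi_0,\chi')|\le e^{2F(x_1,\hat\tau)+|\chi|^2/\hat\tau}.\tag{14}$$

Now $Q(\zeta)=\mathbb E\,\mathcal P(\hat x+\zeta_0+\mathrm i\chi_0,\zeta'+\chi')$ with $\chi\sim N(0,\frac{\hat\tau}2I_6)$. For $|\zeta|\ge\delta$, the claim follows from (13).

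For $|\zeta|\le\delta$, shift the Gaussian contours to obtain

$$Q(\zeta)=\int_{\mathbb R^6}\frac{d\chi}{(\pi\hat\tau)^3}\,\mathcal P(x_1+\mathrm i\chi_0,\chi')\exp\Big\{-\frac{(\chi_0+\mathrm i(\hat x-x_1+\zeta_0))^2+(\chi'-\zeta')^\intercal(\chi'-\zeta')}{\hat\tau}\Big\}.$$

The exponential has modulus at most

$$\exp\Big\{\frac{(\hat x-x_1)^2-|\chi|^2}{\hat\tau}+Cm|\zeta|(|\chi|+\delta)\Big\}.$$

Choose $M$ large. On $|\chi|>M\delta$, (13) bounds the product of $\mathcal P$ and the exponential by $e^{2\hat D-|\chi|^2/(2\hat\tau)}$. On $|\chi|\le M\delta$, (14) bounds it by $e^{2\hat D+Cm\delta|\zeta|}$. This proves (12).

Give polynomials the norm $\|f\|=\sup_{\mathbb C^6}|f(\zeta)|e^{-\Lambda|\zeta|}$. By Cauchy's estimate, each partial derivative has operator norm at most $e\Lambda$. Each $c_\mu\partial_j$ therefore has norm at most $C\delta$, and so $\|\mathcal R\|\le Cm\delta^3$. The lemma now follows from (11) and (12). ∎

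**Lemma 5.** $\mathbb E\mathcal D^{-1}\le e^{-\hat D+C\mathcal E}$.

*Proof.* Write $\mathcal D^{-1}$ as a Gaussian integral over $v\in\mathbb R^d$, and substitute $v=\theta/\sqrt t$:

$$\mathcal D^{-1}=\int d\theta\int_0^\infty\frac{dt}{2t}\,(2\pi t)^{-d/2}e^{-(|H_0\theta|^2+\epsilon^2)/(2t)} .$$

In this proof, $\theta$ is this integration variable and $r=\theta^\intercal A\theta$. The part $t\ge1$ is at most $(C/d)^{d/2}\le Ce^{-\hat D}$.

For $t<1$, condition on the variables $Z_\mu=g_\mu^\intercal\theta$, whose law does not depend on $\theta$. Put

$$b=\sum_\mu c_\mu Z_\mu^2,\qquad t'=\sum_\mu c_\mu^2Z_\mu^2 .$$

Then $H_0\theta$ is the sum of $(b-r)\theta-(A-r)\theta$ and a centered Gaussian vector in $\theta^\perp$ with covariance $t'$ times the identity. The conditional mean of $(2\pi t)^{-d/2}e^{-|H_0\theta|^2/(2t)}$ is therefore

$$(2\pi t)^{-1/2}e^{-(b-r)^2/(2t)}\,W_{t+t'}(\theta).$$

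Apply Lemma 2(a) with $\omega=\omega_{t'}(x)$, where $x$ may depend on the $Z_\mu$. Cauchy–Schwarz gives

$$\frac{|r-\omega|^2}{t+t'}\le\frac{(r-b)^2}t+\frac{(b-x)^2+\eta_{t'}(x)^2}{t'} .$$

Integrating over $\theta$ and $t$, we find

$$\mathbb E\mathcal D^{-1}\le Ce^{-\hat D}+m^C\,\mathbb E\Big[\sqrt{1+t'}\,\exp\Big\{\frac{(b-x)^2}{2t'}-F(x,t')\Big\}\Big].$$

We use Lemma 3 for the average $(b-\hat x,\ m(t'-\hat\tau))$, so that $z=b-\hat x$ and $t_0=2\hat\tau$. There are three regions.

- If $M\delta<R\le c$, take $x=b$. By (7), the exponent is at most $-\hat D+Cm\delta R$. Lemma 3(a) applies, and it fixes $M$.
- If $R\le M\delta$, take $x=\hat x+z/2$. By (6), $-F(x,\hat\tau)\le z^2/(8\hat\tau)-\hat D$. The exponent is thus at most $z^2/(2t_0)-\hat D+Cm\delta^3$, and Lemma 3(b) applies.
- If $R>c$, take $x=b$. The choice $\eta^2=dt'$ shows that $e^{-F(b,t')}\le(e/(dt'))^{d/2}$. Moreover, $t'$ dominates $cm^{-2}$ times a chi-square variable with at least $cm$ degrees of freedom. By Hölder's inequality, this region contributes at most $(C\beta)^{d/2}e^{-cm}\le e^{-\hat D}$ to the expectation.

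Adding the three contributions proves the lemma. ∎

**Lemma 6.** *Under (10), the matrix $H$ in (4) satisfies $\log\mathbb E_\Xi|\det H|=\hat D+O(\mathcal E)$.*

*Proof.* Construct $H_0$ from $\Xi$ by adding one Gaussian row in the direction $w$. Since $X-\Xi$ has rank at most two, $H\oplus0$ and $H_0$ differ by rank at most six. Their eigenvalue counting functions then differ by at most six. Integration by parts gives

$$\big|\log|\det(H+\mathrm i\epsilon)|-\log\mathcal D\big|\le C\log\frac{1+\|H\|+\|H_0\|}{\epsilon}.\tag{15}$$

Both norms have bounded moments of every fixed order. Lemma 4 and Cauchy–Schwarz therefore give the upper bound.

For the lower bound, we first show that $\|H^{-1}\|\le m^8$ with probability $1-O(1/m)$. Fix a unit vector $e\in w^\perp$ and complete it to an orthonormal basis. In this basis the rows of $X$ are independent Gaussian vectors with covariance $\Pi$. The matrix $H$ and its principal minors are almost surely invertible. Indeed, their determinants are polynomials in $\Xi$ that are nonzero when $X=0$.

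Condition on all rows but the first. By the Schur complement formula, $1/(e^\intercal H^{-1}e)$ is a quadratic polynomial in the first row. Its quadratic part, restricted by $\Pi$, differs from $\operatorname{diag}(c_\mu)$ by rank at most $d+2$. It therefore has an eigenvalue of modulus at least $c/m$. Integrating along the corresponding eigenvector gives

$$\mathbb P\big(|e^\intercal H^{-1}e|\ge m^7\big)\le Cm^{-3}.$$

A union bound over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ proves the claim.

On this event, $|\det H|\ge\frac12|\det(H+\mathrm i\epsilon)|$. By Lemma 5 and Markov's inequality, with probability at least $1/2$ we have in addition $\mathcal D\ge e^{\hat D-C\mathcal E}$ and $\|H\|+\|H_0\|\le C$. Now apply (15). ∎

### E. Upper and Lower Bounds on the Count

**Proposition 7.** *(a) With the convention $\sup\emptyset=0$,*

$$\log\mathbb E\mathcal N(B)\le\sup\big\{\Phi(x):x\in I,\ \operatorname{dist}(\ell(1/x),B)\le C\delta\big\}+C\mathcal E .$$

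*(b) Let $x_0\in I$ and $\Phi(x_0)>0$. If $B$ contains the $C\delta$-neighborhood of $\ell(1/x_0)$, then*

$$\log\mathbb E\mathcal N(B)\ge\Phi(x_0)-C\mathcal E .$$

*Proof.* Fix $\theta$. Gaussian integration by parts gives $\mathbb E\hat\kappa=\kappa:=\rho\,\mathbb E\sigma''$. Set

$$z=\frac1{m\kappa}\sum_\mu\big(\sigma''_\mu-r\sqrt\rho\,y_\mu\sigma'_\mu\big).$$

Each summand has the form $f'(y_\mu)-y_\mu f(y_\mu)$, with $f(y)=\sigma'(\sqrt\rho y)/\sqrt\rho$. It thus has mean zero and variance $\mathbb Ef'^2+\mathbb Ef^2$. Hence

$$\operatorname{Var}z=\tau(r)+s(r).$$

We use Lemma 3 for the vector formed by $z$ and the centered averages of $\sigma_\mu$, $\sigma_\mu'^2$, $y_\mu\sigma'_\mu$, $\sigma''_\mu$, $\sigma_\mu''^2$ and $y_\mu^2$. When $R\le c$, condition (10) holds, and

$$\hat x=r+z+O(R^2),\qquad\frac{\hat s}{s(r)}=1+O(R),\qquad\frac{\hat\tau}{\tau(r)}=1+O(R),\qquad\hat\ell=\ell(\rho)+O(R).\tag{16}$$

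*Upper bound.* For $R\le c$ and bounded $x$, Lemmas 2(b) and 6 give

$$\mathcal I\le\bar q(\theta)\exp\Big\{\frac{(r-x)^2}{2\hat s}-F(x,\hat s)+D(\hat x,\hat\tau)+C\mathcal E\Big\}.\tag{17}$$

If $\delta\le R\le c$, take $x=r$. By (7), the exponent is at most $Cm\delta R+C\mathcal E$. By Lemma 3(a), the region $M\delta<R\le c$ contributes at most $e^{C\mathcal E}$ to (3).

If $R\le M\delta$, write $s=s(r)$ and $\tau=\tau(r)$, and take $x=r+zs/(s+\tau)$. Use this same $x$ as a trial point in (6). By (7) and (16), the exponent in (17) is at most

$$\frac{z^2}{2(s+\tau)}+F(x,\tau)-F(x,s)+C\mathcal E .$$

Let $\bar x$ be the point of $I$ nearest to $x$. Then $\eta_t(x)\le\eta_t(\bar x)$ and $|\bar x-r|\le C\delta$. Therefore

$$F(x,\tau)-F(x,s)\le\Phi(\bar x)+Cm\delta^3 .$$

If $\hat\ell\in B$, then $\bar x$ belongs to the set in (a). Lemma 3(b) and integration of $\bar q$ give the required bound for this region.

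If $R>c$, use (3) directly. We have

$$|\mathbb S^{d-1}|\,m^{n/2}\le(C\beta)^{d/2},\qquad\|\tilde H\|\le C\Big(1+\frac{\|\Xi\|^2+|y|^2}m\Big),$$

so $\mathbb E\|\tilde H\|^{4n}\le C^n$. The arithmetic–geometric mean inequality gives $\hat f^{-2n}\le\prod_\mu|\sigma'_\mu|^{-4n/m}$. By (A1) and Jensen's inequality, $\mathbb E\hat f^{-2n}\le C^n$ once $4n/m\le\alpha$. Hölder's inequality now bounds the contribution of this region by $(C\beta)^{d/2}e^{-cm}\le1$.

*Lower bound.* Write $s=s(x_0)$ and $\tau=\tau(x_0)$. We first find a point $x$ such that

$$|x-x_0|\le C\varphi,\qquad s\sum_i(x-a_i)^{-2}\ge1,\qquad F(x,\tau)-F(x,s)\ge\Phi(x_0).\tag{18}$$

If $x_0$ satisfies the middle condition, take $x=x_0$. Otherwise, consider the component of $\{x:s\sum_i(x-a_i)^{-2}<1\}$ that contains $x_0$. On it,

$$F(x,\tau)-F(x,s)=\max_\eta\Big\{\frac12\sum_i\log\Big(1+\frac{\eta^2}{(x-a_i)^2}\Big)-\frac{\eta^2}{2\tau}\Big\},$$

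which is convex in $x$. Move from $x_0$ in a direction in which this function does not decrease. It stays positive, so $\eta_\tau(x)>0$. By Lemma 1, $x$ stays within $C\varphi$ of the set $\{a_i\}$, which it never crosses. It therefore reaches an endpoint of the component after a distance at most $2C\varphi$. This endpoint satisfies (18).

Take $\Theta$ from Lemma 2(c) with $t=s$, and put $x'=\psi_\tau(x)$. For $\theta\in\Theta$, apply Lemma 3(c) with $z_0=x'-r=O(\delta)$. With probability at least

$$\exp\Big\{-\frac{(x'-r)^2}{2(s+\tau)}-C\mathcal E\Big\},$$

we have $R\le C\delta$ and $\hat x=x'+O(\delta^2+1/m)$. On this event $\hat\ell\in B$. Lemmas 2(c) and 6, together with (6) and (7), give

$$\mathcal I\ge W_s(\theta)\exp\Big\{F(x,\tau)+\frac{(x'-x)^2}{2\tau}-C\mathcal E\Big\}.$$

Since $\frac{(x'-r)^2}{s+\tau}\le\frac{(x'-x)^2}\tau+\frac{(x-r)^2}s$, we conclude that

$$\mathbb E\mathcal N(B)\ge e^{F(x,\tau)-C\mathcal E}\int_\Theta W_s(\theta)\,e^{-(r-x)^2/(2s)}d\theta\ge e^{F(x,\tau)-F(x,s)-C\mathcal E}.$$

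Together with (18), this proves (b). ∎

*Proof of Theorem 1.* Take $B=\mathbb R$ in Proposition 7. We showed after (8) that $cK\le\Phi_*\le CK$. By (2), $K\ge cd^2/m$, and

$$m\delta^3=K\varphi\log^3(1/\varphi)\le C\beta^{-1/3}\Phi_* .\qquad∎$$

## V. Spectra with a Density

*Proof of Theorem 2.* Put $k=d^2/m$. The density corresponding to the $a_i$ is $\nu(x)=p(1/x)/x^2$ on $I$, and zero elsewhere. An interval of length $l$ contains at most $Cdl+o(k)$ of the $a_i$. Hence $K\le C\sqrt{kK}+o(k)$. It follows that $K=O(k)$, $\delta\to0$ and $\mathcal E=o(k)$.

Fix $\varepsilon>0$, and let $\mathsf P_\eta$ be the Poisson kernel. Integration by parts gives, uniformly for $\eta\ge\varepsilon d/m$,

$$\sum_i\frac{\eta}{(x-a_i)^2+\eta^2}=\pi d\,(\mathsf P_\eta*\nu)(x)+\frac{o(k)}\eta=\pi d\big[(\mathsf P_\eta*\nu)(x)+o(1)\big].$$

The left side exceeds $\eta/t$ exactly when $\eta<\eta_t(x)$. It equals $\eta/t$ when $\eta=\eta_t(x)$. For $t\asymp1/m$, it follows that

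$$\frac{\eta_t(x)}{\pi dt}\le\nu(x)+o(1)$$

uniformly on $I$, and that the left side converges to $\nu(x)$ at each interior point. By (8),

$$\frac{\Phi(x)}k\le\frac{\pi^2}2\,\nu(x)^2x^2\Delta(1/x)+o(1)=\frac{\pi^2}2\,\rho^2p(\rho)^2\Delta(\rho)+o(1)$$

uniformly on $I$, again with convergence at interior points. Proposition 7 and the strict monotonicity of $\ell$ now give (1).

For the last assertion, take any sequence $\beta_j\to\infty$. At fixed $\beta_j$, the counting discrepancy is $o(d)$. Choose $d_j$ so large that each of the following is at most $1/(j\beta_j)$:

- the discrepancy divided by $d_j$;
- the ratio $(\log d_j)/d_j$;
- the distance of $d_j^{-1}\log\mathbb E\mathcal N(B)$ from its upper limit (or, respectively, its lower limit).

Then (1) applies along this diagonal sequence. ∎

## VI. The Optimal Covariance

For the quantiles of $p_*$, the discrepancy is at most one, and $\rho^2p_*^2\Delta=J^{-2}$. Theorem 2 thus gives the upper bound in Theorem 3.

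By Theorem 1, it remains to prove that $\liminf\Phi_*/k\ge\Gamma$ along every sequence of covariances with $\beta\to\infty$, where $k=d^2/m$. We may assume that $\Phi_*\le\Gamma k$. Then $K=O(k)$, so

$$\varphi=O(1/\beta),\qquad m\delta^2=O(d\,\beta^{-1}\log^2\beta).\tag{19}$$

The proof compares $D$ with the potential of the optimal spectrum, using the minimum principle.

### A. A Minimum Principle

We use the following result of Biane [12]. The map $\omega\mapsto\omega+tG(\omega)$ is a homeomorphism from $\{\operatorname{Im}\omega\ge\eta_t(\operatorname{Re}\omega)\}$ onto the closed upper half-plane, and it is conformal in the interior. This is his subordination theorem for the measure $d^{-1}\sum_i\delta_{a_i}$ and the semicircle law of variance $dt$.

Define a function on the closed upper half-plane by

$$\mathcal U_t\big(\omega+tG(\omega)\big)=U(\omega)+\frac t2\operatorname{Re}G(\omega)^2 .$$

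It is the real part of a holomorphic function whose derivative at $\omega+tG(\omega)$ is $G(\omega)$. Thus $\mathcal U_t$ is harmonic and $C^1$ up to the boundary. It grows like $d\log|\cdot|$ at infinity. By (5) and (6), it equals $D(\cdot,t)$ on the real line.

The minimizer in (6) is unique, because $\psi_t$ is injective. At the point $x'=\psi_t(x)$ we therefore have

$$\partial_{x'}D=h_t(x),\qquad\partial_{\rm Im}\,\mathcal U_t=\frac{\eta_t(x)}t,\qquad\partial_tD=\frac{\eta_t(x)^2}{2t^2}-\frac{h_t(x)^2}2 .\tag{20}$$

Let $\mathcal V$ be harmonic near the closed upper half-plane, with $\mathcal U_t-d\,\mathcal V\to+\infty$ at infinity. Suppose that $x'=\psi_t(x)$ minimizes $D(\cdot,t)-d\,\mathcal V$ on $\mathbb R$. By the minimum principle, $x'$ also minimizes $\mathcal U_t-d\,\mathcal V$ on the half-plane. Hence

$$h_t(x)=d\,\mathcal V'(x'),\qquad\frac{\eta_t(x)}t\ge d\,\partial_{\rm Im}\mathcal V(x').\tag{21}$$

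### B. Choice of the Comparison Function

Let $\nu_*(x)=1/(Jx\sqrt{\Delta(1/x)})$, which is a probability density on $I$. Fix $\varepsilon\in(0,1/2)$. Choose a continuous, compactly supported $\nu_0\ge0$ of total mass less than one, with $\nu_0\ge(1-\varepsilon)\nu_*$ on $I$. Put

$$\mathcal V_0(\omega)=\int\log|\omega+\mathrm i\gamma-a|\,\nu_0(a)\,da .$$

For a small fixed $\gamma>0$, the normal derivative $\partial_{\rm Im}\mathcal V_0$ is positive on $\mathbb R$ and at least $(1-2\varepsilon)\pi\nu_*$ on $I$. The first and second derivatives of $\mathcal V_0$ are bounded on $\mathbb R$. Since the mass of $\nu_0$ is less than one, the growth condition for (21) holds.

Let $x_0$ minimize $D(\cdot,1/m)-d\,\mathcal V_0$. By (21), the corresponding $\eta_{1/m}$ is positive. Lemma 1 then places $x_0$ within $C\delta$ of a point $\bar x\in I$. Freeze the parameters

$$s=s(\bar x),\qquad\tau=\tau(\bar x),\qquad b_0=\mathcal V_0'(\bar x),\qquad b_1=(1-2\varepsilon)\pi\nu_*(\bar x).$$

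To keep the minimizers near $\bar x$ as $t$ varies, set

$$\mathcal V(\omega)=\mathcal V_0(\omega)+\beta^{-1/2}\operatorname{Re}\frac1{1-\mathrm i(\omega-x_0)},\qquad\mathcal M(t)=\min_{\mathbb R}\big(D(\cdot,t)-d\,\mathcal V\big).$$

On the real line, the added term is $\beta^{-1/2}/(1+(x'-x_0)^2)$. By (7) and (19),

$$\sup_{x'}|D(x',t)-D(x',1/m)|=o(d\beta^{-1/2})\qquad\text{for }t\in[s,\tau].$$

Every minimizer in $\mathcal M(t)$ is therefore within $o(1)$ of $\bar x$, uniformly in $t\in[s,\tau]$. At such a minimizer, (21) gives

$$h_t=d\,(b_0+o(1)),\qquad\eta_t/t\ge d\,(b_1-o(1)).$$

The function $\mathcal M$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial_tD$ at a minimizer. Integrating (20), we obtain

$$\mathcal M(\tau)-\mathcal M(s)\ge\frac{d^2}2(\tau-s)(b_1^2-b_0^2)-o(k).\tag{22}$$

### C. Completion of the Proof

Write a minimizer for $\mathcal M(s)$ as $x+sh$, where $h=h_s(x)=d\,(b_0+o(1))$. By (6),

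$$F(x,s)=\mathcal M(s)+d\,\mathcal V(x+sh)-\frac{sh^2}2,$$

$$F(x,\tau)\ge D(x+\tau h,\tau)-\frac{\tau h^2}2\ge\mathcal M(\tau)+d\,\mathcal V(x+\tau h)-\frac{\tau h^2}2 .$$

By (21) and Taylor's formula,

$$d\,\mathcal V(x+\tau h)-d\,\mathcal V(x+sh)=(\tau-s)h^2+O(k/\beta).$$

Subtract the two expressions for $F$ and use (22). The terms in $b_0$ cancel, leaving

$$F(x,\tau)-F(x,s)\ge\frac{d^2}2(\tau-s)\,b_1^2-o(k)=\big((1-2\varepsilon)^2\,\Gamma-o(1)\big)k .$$

Projecting $x$ onto $I$ can only increase the left side. The projection is within $o(1)$ of $\bar x$. By (7) and (19), replacing $s$ and $\tau$ by their values at the projection costs $o(m\varphi^2)=o(k)$. Thus $\liminf\Phi_*/k\ge(1-2\varepsilon)^2\Gamma$. Letting $\varepsilon\to0$ proves Theorem 3. ∎

## VII. Conclusion – Discussion

Under (A1) and (A2), and for $d\ll m\ll d^2/\log d$, no covariance with spectrum in $[\rho_-,\rho_+]$ brings the mean number of critical points below $\exp\{(\Gamma-o(1))d^2/m\}$. The quantiles of $p_*$ attain this rate. They spread the complexity evenly over the range of the population loss. By (1), every other continuous density has a strictly larger rate.

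Formula (1) also puts the quadratic example of [1] in context. Among even activations, the quadratic ones are exactly those for which the Poincaré deficit vanishes. For every activation satisfying our assumptions, the annealed complexity is positive at all sufficiently large $\beta$.

Our results have three limits. First, the upper bounds hold with high probability by Markov's inequality, but we have not shown that a typical sample attains the lower bounds. Second, at fixed $\beta$ Theorem 1 has relative error $O(\beta^{-1/3})$, so it does not establish the exact fixed-$\beta$ formula of [1]. Third, we have not treated the planted and discriminating losses of [1], nor activations with $\mathbb E\sigma''=0$, such as odd ones. The discriminating loss with non-commuting covariances is a natural next case, since its population Hessian involves a whole pencil of matrices.
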